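# The Cost of Tracking Top-$k$ Influential Vertices in Damped Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Wang, Jin, Pei and Chen track the $k$ most influential individuals of a changing network, with relative error $\epsilon$, by maintaining a sample of reverse reachable sets. A few updates can force most of that sample to be rebuilt. We ask how far any algorithm can improve on this. We consider the linear threshold and independent cascade models, with oblivious streams of polynomial length and polynomially bounded weights. The networks are *damped*: the influence probabilities entering each vertex sum to at most $1/2$.

The answer depends on the exact value of $k$. For fixed $k\ge2$ and $\epsilon$, we give an algorithm with amortized cost $\tilde O(m^{1-1/(k-1)})$ on networks of size $m$, apart from writing the output. The top two vertices can thus be tracked in polylogarithmic time. We prove conditional lower bounds on acyclic networks of depth four. Under the OMv conjecture, tracking the top three within any constant factor costs $m^{1/2-o(1)}$. Under the combinatorial clique hypothesis, the exponent $1-1/(k-1)$ is optimal among combinatorial algorithms for every fixed $k\ge3$ and $\epsilon\le1/(2k)$. Under SETH, any constant factor costs $m^{1-o(1)}$ when $k\le\log m$ grows without bound.

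## I. Introduction

A social network has two different kinds of influential users. An advertiser looks for $k$ users whose joint influence is large, which is the influence maximization (IM) problem [3]. A service that recommends accounts to follow looks for the $k$ users whose individual influences are largest. Since the strengths of ties change all the time, both would like to update their answers more cheaply than by recomputing them.

Yang et al. [1] gave an algorithm for the second task with relative error. Let $I^k$ be the $k$-th largest individual influence. Their algorithm reports every vertex of influence at least $I^k$ and none of influence below $(1-O(\epsilon))I^k$. It keeps $\Theta(n\log n/(\epsilon^2I^k))$ reverse reachable (RR) sets on a network with $n$ vertices, and they argue that this number is within a logarithmic factor of the minimum. The size of the sample, however, does not determine the cost of tracking. A few updates can change $I^k$ by a constant factor, and then $\Omega(n)$ sets may have to be added or deleted.

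In this paper we determine, under standard hypotheses, how much of this cost belongs to the problem itself. Table I gives the results for damped networks. They hold in both the linear threshold (LT) and the independent cascade (IC) model, under the conventions of Section III-B. The lower bounds apply a fortiori to general networks. The algorithm extends, with the same exponent, to networks whose RR sets have size $m^{o(1)}$ in the sense of Section III-A.

**Table I. Amortized cost per operation on damped networks, for fixed $\epsilon$.**

| $k$ | Upper bound | Lower bound | The lower bound assumes |
|---|---|---|---|
| $1,2$ | $\mathrm{polylog}\,m$ | | |
| $3$ | $\tilde O(m^{1/2})$ | $m^{1/2-o(1)}$ | OMv |
| fixed $k\ge4$ | $\tilde O(m^{1-1/(k-1)})$ | $m^{1-1/(k-1)-o(1)}$ | clique hypothesis, combinatorial algorithms, $\epsilon\le\frac1{2k}$ |
| unbounded, $\le\log m$ | $\tilde O(n)$, by resampling | $m^{1-o(1)}$ | SETH |

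Two consequences concern [1] directly, both under OMv. First, when cost is measured in $n$, no algorithm for a fixed $k\ge3$ is polynomially faster than drawing a new sample at each query. Second, the two tasks in [1] have very different costs. On damped networks a $(1-1/e-\epsilon)$-optimal *set* of three seeds can be tracked in polylogarithmic time, while the three best *individuals* cannot.

One observation explains the exponent. At most $k-1$ vertices can be much more influential than $I^k$. One of them, a *reservoir*, must get its influence directly from ordinary vertices, and it takes many updates to replace. The other $k-2$ can be *hubs*, which are influential only because they influence the reservoir, and a hub can be replaced in two updates. The lower bounds use the hubs to ask intersection queries on $k-2$ sets. The algorithm keeps one sample for each choice of $k-2$ hubs of large degree.

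Section II discusses earlier work and Section III fixes the definitions. Section IV gives the lower bounds and Section V the algorithm. Section VI lists what remains open. The proofs are in the Appendix.

## II. Related Work

### A. Influence Computation in Static Networks

RR sampling is due to Borgs et al. [4]. Guo et al. [5] generate RR sets in output-sensitive time and stop a reverse search when it meets a chosen seed. Seddighin [6] and Zhang [7] use truncated searches to remove the factor $k$ from the running time of IM. We also stop searches at influential vertices, and we must then recover the influence that passes through those vertices. For personalized PageRank this is done by the hub decomposition of Jeh and Widom [8], which is exact by linearity. Lemma 3 is an approximate counterpart for influence spread, which is not linear.

### B. Tracking in Dynamic Networks

Ohsaka et al. [9] and Yang et al. [2] showed how to repair RR sets after an update. The guarantees of [2] have absolute error, and [1] made them relative. Peng [10] solves IM on growing networks in $k\cdot\mathrm{polylog}\,n$ amortized time. We follow [10] in sampling each root independently at a fixed rate. We know of no earlier sublinear bound for fully dynamic top-$k$ tracking with relative error on damped networks.

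### C. Lower Bounds

The closest lower bound is Peng's [10]. Under SETH, fully dynamic IM needs $n^{1-o(1)}$ amortized time in the IC model, and also in the LT model if seeds must come from a prescribed set. Our Theorem 3 likewise starts from the hardness of approximate maximum inner product. Our bounds need no prescribed set, and Theorems 1 and 2 hold where IM is easy (Corollary 1). Jayaram et al. [11] prove lower bounds for maintaining a whole PageRank vector explicitly, whereas we place no restriction on what is stored.

The clique reduction follows the method of Jin and Xu [13]. With two active rows, the matrix problem in Section IV is essentially their dynamic 2-pattern document retrieval problem. Splitting an instance to absorb polynomial preprocessing is standard [12], [15], as is tabulating combinations of large sets [16]. Our contribution is to show that the rank $k$ controls how many sets a network can intersect, and that this number is $k-2$.

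## III. Preliminaries

**Table II. Notation.**

| Notation | Meaning |
|---|---|
| $n$, $m$ | number of vertices; bound on vertices plus edges at any time |
| $I_u$, $I^k$ | influence of $u$; $k$-th largest such value |
| $X_v$ | live in-neighbors of $v$ |
| $R(v)$, $R_H(v)$ | RR set of $v$; the same, stopped at $H$ |
| $\mathcal D(u)$ | number of sampled sets containing $u$ |
| $\tilde O$, $\hat O$ | hide $(\log m)^{O(1)}$ and $(L\log m)^{O(1)}$; for fixed $k$, the exponents may depend on $k$ |

### A. The LT and IC Models

An edge $(u,v)$ has a weight $w_{uv}$ and a probability $p_{uv}=w_{uv}/W_v$. In the IC model $W_v=1$. In the LT model $W_v=w_v+\sum_uw_{uv}$, where $w_v$ is a self-weight; we put $W_v=1$ if this sum is zero.

We use the live-edge description [3]. Each vertex $v$ independently draws a set $X_v$ that contains each $u$ with probability $p_{uv}$. Under IC these events are independent, and under LT they are mutually exclusive. The edge $(u,v)$ is *live* if $u\in X_v$. The influence $I_u$ is the expected number of vertices reachable from $u$ by live edges, including $u$. The RR set $R(v)$ consists of the vertices that reach $v$.

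A network is *damped* if $\sum_up_{uv}\le1/2$ for every $v$. For an integer $L$, it is *$L$-local* if $\Pr\{|R(v)|>jL\}\le2^{-j}$ for every $v$ and every integer $j\ge1$. Cycles are allowed in both cases.

**Lemma 1.** *A damped network is $4$-local.*

### B. The Tracking Problem

The input is an initial network on $n\ge k$ vertices and a stream of $T$ operations. An *update* changes one weight, which covers inserting and deleting an edge. A *query* asks for a set $S$ of vertices.

* A *full answer* with error $\epsilon$ contains every $u$ with $I_u\ge I^k$ and no $u$ with $I_u<(1-\epsilon)I^k$. This is the guarantee of [1].
* A *weak answer* with factor $\alpha\ge1$ has at least $k$ vertices, each of influence at least $I^k/\alpha$.

A full answer is a weak answer with $\alpha=1/(1-\epsilon)$. Our algorithm gives full answers, and our lower bounds hold for weak ones.

The stream is fixed in advance and revealed online. For a given constant $c_0$, we have $T\le m^{c_0}$ and all positive weights lie in $[m^{-c_0},m^{c_0}]$. Arithmetic and drawing a uniform number take unit time.

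A tracker has *cost* $\tau$ if there is an integer $C\ge1$, independent of $c_0$, with the following property. On every such stream, with probability at least $2/3$, all answers are valid and the total time is
$$\tilde O\big(m^C+\tau\,(T+\mathrm{out})\big),$$
where $\mathrm{out}$ is the number of vertices reported. The lower bounds therefore allow any polynomial preprocessing, and they do not come from large outputs.

### C. Hypotheses and Tools

All hypotheses are for bounded-error randomized algorithms, and $\gamma>0$ is an arbitrary constant.

**OMv.** The online matrix-vector conjecture implies the following for every constant $p\ge1$ ([12]; see also [13]). Given a Boolean $\nu\times\nu$ matrix $\mu$ and polynomial preprocessing, one cannot compute the Boolean products $\mathbf u^\top\mu\mathbf v$ for $\nu^p$ online pairs $(\mathbf u,\mathbf v)$ in time $O(\nu^{p+2-\gamma})$.

**Combinatorial clique hypothesis** (see [13]). For each constant $q\ge3$, no combinatorial algorithm detects a $q$-clique in a $\nu$-vertex graph in time $O(\nu^{q-\gamma})$. As usual, "combinatorial" excludes fast matrix multiplication. Our reductions and our algorithm use only enumeration, sampling and search trees.

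**SETH.** Chen [14, Theorem 1.5], building on [17], proves the following under the strong exponential time hypothesis. Let $\omega(\log\nu)<d<\nu^{o(1)}$, and let $t\ge2$ be a constant. Given two sets of $\nu$ vectors in $\{0,1\}^d$, the largest inner product between the sets cannot be approximated within a factor $t$ in time $O(\nu^{2-\gamma})$.

We also use the Chernoff bound. If $Y$ is a sum of independent indicators, $E[Y]\le y$ and $0<\xi\le1$, then
$$\Pr\{|Y-E[Y]|>\xi y\}\le2e^{-\xi^2y/3}.\tag{1}$$

## IV. Lower Bounds

### A. Construction

Let $\mu\in[0,1]^{N\times M}$ and $1\le r\le k-2$. Each column is *on* or *off*, and at a query exactly $r$ rows are *active*. Put
$$\sigma(a)=\sum_{h\text{ active}}\mu(h,a),\qquad \sigma^*=\max_{a\text{ on}}\sigma(a),$$
with $\sigma^*=0$ if no column is on. We want a weak answer to distinguish $\sigma^*\le y_0$ from $\sigma^*\ge y_1$, where $0\le\alpha^2y_0<y_1\le r$. Set
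$$\zeta=\min\Big\{1,\frac{y_1-\alpha^2y_0}{4\alpha^2}\Big\},\qquad g=\lceil4r/\zeta\rceil,\qquad\Phi=\lceil2g/\zeta\rceil,$$
and assume $M\ge\max\{N,r^3/\zeta\}$.

A *star of influence $j$* is a vertex with edges of probability $1/2$ to $2(j-1)$ private leaves. The network has five parts.

1. The *reservoir* $z$ is a star of influence $8r\Phi M$.
2. Each row $h$ is a *hub*. The edge $(h,z)$ has probability $1/(2r)$ when $h$ is active, and is absent otherwise.
3. Each column $a$ has $g$ *gates*. Each of them has an edge of probability $\mu(h,a)/(2gM)$ to every hub $h$.
4. Each column $a$ is a *candidate*. It has edges of probability $1/2$ to its gates when it is on, and no edges otherwise.
5. The *sentinel* $s$ is a star of influence $\lfloor\alpha\Phi(y_0+\zeta)\rfloor+1$. There are also $k-r-2$ *dummy* stars of influence $\Phi r$.

Under LT, give leaves and gates self-weight $1$, give $z$ self-weight $r$, and give the edges entering these vertices weight $1$. The weights at hubs never change. In both models, switching a row takes one update and switching a column takes $g$. We always deactivate old rows before activating new ones. The network is then damped and acyclic at all times, and its paths have at most four edges. It has $M(k/\zeta)^{O(1)}$ vertices and $NM(k/\zeta)^{O(1)}$ edges.

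### B. Analysis

The reservoir, the active hubs and the dummies occupy the first $k-1$ ranks. The last rank is contested by the sentinel and the best candidate, whose influence is about $\Phi\sigma^*$. Gates cannot be switched off, so we divide each column among $g$ of them to keep them out of the contest.

**Lemma 2.** *Under either model, if $\sigma^*\le y_0$, then every weak answer has exactly $k$ vertices and contains $s$. If $\sigma^*\ge y_1$, then no weak answer contains $s$.*

The next three theorems hold under either model, for every constant $\gamma>0$, on damped acyclic networks of depth four. The first uses a single active row.

**Theorem 1.** *Fix $k\ge3$ and $\alpha\ge1$. Under the OMv conjecture, no tracker giving weak answers has cost $n^{1-\gamma}$ or cost $m^{1/2-\gamma}$.*

Each further rank makes room for another active row.

**Theorem 2.** *Fix $k\ge3$ and $\alpha\ge1$ with $\alpha^2(k-3)<k-2$. Under the combinatorial clique hypothesis, no combinatorial tracker giving weak answers has cost $m^{1-1/(k-1)-\gamma}$. In particular, this holds for full answers with $\epsilon\le1/(2k)$.*

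When the number of active rows grows, the restrictions on the algorithm and on $\alpha$ can both be dropped.

**Theorem 3.** *Fix $\alpha\ge1$. Let $k=k(m)\le\log m$ be nondecreasing, unbounded and computable in polylogarithmic time. Under SETH, no tracker giving weak answers has cost $m^{1-\gamma}$.*

**Remark.** Every influence is at least $1$. By (1), $O(\epsilon^{-2}\log m)$ fresh RR sets from each vertex therefore estimate all influences with relative error $\epsilon$. On a damped network, drawing them takes $\tilde O(n)$ time. This is the resampling bound in Table I, and Theorem 1 shows that it is optimal in terms of $n$ for $k\ge3$.

## V. A Matching Algorithm

Fix $k\ge1$ and $0<\epsilon<1$. Suppose that the network is $L$-local at every query, for a known $L$, and that $m$ is large. With a sufficiently large constant $c_1=c_1(k,\epsilon,c_0)$, put
$$\eta=\frac{\epsilon}{18k},\quad B=\lceil c_1\ln m\rceil,\quad\ell=LB,\quad\Gamma=\frac{16\ell}{\eta},\quad\Lambda=8B\Gamma^{k-1}.$$
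All of these are $\hat O(1)$. We write $x\in ye^{\pm\beta}$ for $|\ln(x/y)|\le\beta$.

### A. Algorithm

An update is expensive when many sampled sets pass through the updated vertex. We therefore cut the sets at a small set $H$ of influential vertices. For $x\notin H$, let $R_H(x)$ be the set found by a reverse search from $x$ that records vertices of $H$ but does not expand them. The event $R_H(x)=Q$ depends only on the sets $X_a$ with $a\in Q\setminus H$.

The lost influence can be restored by starting extra searches at the in-neighbors of $H$, provided that $H$ is well separated from the other vertices.

**Lemma 3.** *Suppose $|H|<k$, $I_a\le\lambda$ for all $a\notin H$, and $I_h\ge4\ell\lambda/\eta$ for all $h\in H$. Then for every $u\notin H$,*
$$J_u:=\sum_{x\notin H}\Big(1+\sum_{h\in H}p_{xh}I_h\Big)\Pr\{u\in R_H(x)\}\in I_ue^{\pm\eta}.$$

We estimate $J_u$ by polling. Give each vertex $x$ and each pair $(x,h)$ an independent uniform number $\omega_x$ or $\omega_{xh}$ in $(0,1)$. A *state* $\pi$ consists of a query time, a rate $\rho$, a set $H$, and multipliers $\kappa_h\ge0$ for $h\in H$. It selects the following polls, where $x\notin H$, $h\in H$ and $i\ge0$ is an integer:

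* the *root polls* $(x,i)$ with $i+\omega_x<\rho$;
* the *edge polls* $(x,h,i)$ with $i+\omega_{xh}<\kappa_hw_{xh}$.

Each poll starts at $x$ and produces the set $R_H(x)$. It uses its own independent copy of each $X_v$, and this copy is redrawn whenever a weight at $v$ changes. Random values are generated when first needed and then remembered. A poll uses the same values in every state that selects it.

For a given state, $\mathcal D(u)$ counts the polls whose set contains $u$, $\mathcal D^0(h)$ counts the root polls whose set contains $h$, and $\mathcal N(h)$ counts the edge polls of $h$. The state is *light* if $\mathcal D(u)\le\Lambda$ for all $u\notin H$.

The algorithm finds influential vertices from the top down, and uses the estimates found so far to set the multipliers.

**Algorithm 1 (query).** Start with $\mathcal K=\emptyset$, and let $\theta$ be the least power of two that is at least $n$. Repeat the following round.

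1. Choose $j\in\{0,\dots,k-1\}$ such that no estimate $\hat I_v$ with $v\in\mathcal K$ lies in $(\theta\Gamma^j,\theta\Gamma^{j+1}]$. Let $H=\{v\in\mathcal K:\hat I_v>\theta\Gamma^{j+1}\}$.
2. Let $\rho=B/\theta$. Let $\kappa_h$ be $\rho\hat I_h/W_h$ rounded down to an integer power of $e^\eta$. Obtain the counts $\mathcal D$ of this state.
3. While some $u\notin\mathcal K$ has $\mathcal D(u)/\rho\ge\theta/3$, add the vertex $v\notin\mathcal K$ with the largest count to $\mathcal K$, and set $\hat I_v=\mathcal D(v)/\rho$. As soon as $|\mathcal K|=k$, return
$$\mathcal K\cup\{u\notin\mathcal K:\mathcal D(u)/\rho\ge e^{-2\epsilon/3}\hat I_v\}.$$
4. Halve $\theta$.

### B. Analysis of Accuracy

The states used depend on the sample, so we establish concentration for all possible states at once. Call a state *admissible* if $|H|<k$, $\rho=B/\theta$ for a power of two $\theta\in[1,2n]$, and each $\kappa_h$ is zero or a power of $e^\eta$ in $[m^{-c_0-3},m^{c_0+3}]$.

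**Lemma 4.** *With probability at least $1-1/m$, the following holds in every admissible state. Every poll has a set of size at most $\ell$, and each count $Y$ among $\mathcal D(u)$, $\mathcal D^0(h)$ and $\mathcal N(h)$ satisfies*
$$|Y-E[Y]|\le\tfrac\eta4\max\{E[Y],B/16\}.\tag{2}$$

Lemmas 5–7 assume this event. Expectations of counts always refer to a fixed state.

**Lemma 5.** *Algorithm 1 stops after $O(\log n)$ rounds, uses only admissible light states, and returns a full answer.*

### C. Maintaining the Counts Dynamically

The *table* of a state stores its polls and their sets, an inverted index from vertices to polls, and a search tree of the counts $\mathcal D$. Rebuilding a table for each round would cost $\hat O(n)$. Instead we convert a table that was used earlier.

**Lemma 6.** *Let $\pi$ and $\pi'$ be admissible light states with the same rate, separated by $b$ updates. Let $H_0=\{h\in H\cap H':\kappa_h=\kappa'_h\}$.*

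1. *If $\pi'$ is current, the table of $\pi$ can be converted into that of $\pi'$ in time*
$$\hat O\Big(1+b+\sum_{h\in H\setminus H_0}\mathcal N_\pi(h)+\sum_{h\in H'\setminus H_0}\mathcal N_{\pi'}(h)\Big).$$
2. *Whichever state is earlier, $\mathcal D^0_\pi(h)=\hat O(1+b)$ for every $h\in H\setminus H'$.*

The lemma assumes nothing about the networks between the two states. A table can therefore be left untouched until it is needed again.

Let $\Delta=m^{1-1/(k-1)}$ for $k\ge2$, and $\Delta=1$ for $k=1$. A vertex is *big* when its in-degree exceeds $\Delta$. The *reservoir* $z$ of a state is a vertex of $H$ maximizing $\mathcal D^0$. The *key* of the state is
$$\Big(\theta,\ \kappa_z,\ \{(h,\kappa_h):h\in H\setminus\{z\},\ h\text{ big}\}\Big),$$
with $\kappa_z=0$ if $H$ is empty. The key does not name $z$, so it names at most $k-2$ vertices when $k\ge2$. We can omit $z$ because, by Lemma 6(2), a large reservoir leaves $H$ only after many updates.

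**Lemma 7.** *If two states used by Algorithm 1 have the same key and are separated by $b$ updates, the conversion takes time $\hat O(\Delta+b)$.*

We keep one table for each key seen. For each $\theta$ we also keep a *root table*, whose multipliers are zero. Step 2 first converts the root table to the current time and the current $H$, and reads off $z$. It then converts the table with the resulting key, or builds that table if the key is new. All tables are discarded after every $m$ operations.

**Theorem 4.** *Fix $k$ and $\epsilon$, and suppose that the network is $L$-local at every query. Under either model, with probability at least $1-1/m$, the algorithm gives full answers to all queries in total time*
$$\hat O\big((m+T)\Delta\big)+O(\mathrm{out}\cdot\log m).$$
*On damped networks its cost is polylogarithmic for $k\le2$, and $\tilde O(m^{1-1/(k-1)})$ for $k\ge3$.*

IM with a fixed number of seeds needs only the sample used to find the top vertex.

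**Corollary 1.** *For fixed $k$ and $\epsilon$, $(1-1/e-\epsilon)$-optimal $k$-seed sets can be tracked on damped networks at polylogarithmic cost.*

**Comparison to [1].** Take $k$ stars of influence $4$ among otherwise isolated vertices, and repeatedly delete and restore their $6k$ edges. Then $I^k$ alternates between $1$ and $4$. By the sample size bounds in [1], that algorithm spends $\Omega(n)$ amortized time per update for every fixed $k$. Theorem 4 is polynomially better than this on all sparse damped networks, and Theorems 1 and 2 limit any further improvement.

## VI. Conclusion

On damped networks, the exponent of top-$k$ tracking is $0$ for $k\le2$ and, under OMv, $1/2$ for $k=3$. Under the clique hypothesis it is $1-1/(k-1)$ for every larger fixed $k$, among combinatorial algorithms and for $\epsilon\le1/(2k)$.

For $k\ge4$ we have not determined the exponent when fast matrix multiplication or a large error is allowed. Our algorithm needs small RR sets and an oblivious stream, its bound is amortized, and we have not optimized its logarithmic factors or memory. It is open whether the same exponents hold for LT networks with long RR paths.

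## Appendix

**Proof of Lemma 1.** In both models $E[2^{|X_x|}]\le e^{1/2}$ for every $x$. If $|R(v)|>t$, the first $t$ expansions of the reverse search reveal at least $t$ live edges. Each expansion reveals a fresh set $X_x$. By Markov's inequality, the probability is at most $(e^{1/2}/2)^t\le2^{-t/4}$. ∎

**Proof of Lemma 2.** An active hub has influence $1+4\Phi M$. Inactive hubs, leaves and candidates that are off have influence $1$.

In both models, a path is live with probability equal to the product of its edge probabilities. By a union bound over paths, a gate of column $a$ has influence at most
$$1+\frac{N}{2gM}+\frac{2\Phi\sigma(a)}g\le2+\frac{2\Phi\sigma(a)}g\le\Phi\zeta.$$
Here we used $\sigma(a)\le r\le g\zeta/4$ and $\Phi\zeta\ge2g\ge8$. In the same way, a candidate that is on satisfies
$$I_a\le1+g+\Phi\sigma(a)\le\Phi(\sigma(a)+\zeta).$$

For the opposite bound, there are at most $gr$ paths from $a$ to $z$, and their probabilities sum to $\sigma(a)/(8rM)$. Under LT at most one of them is live. Under IC, two of them use different gate-to-hub edges, so both are live with probability at most $(2gM)^{-2}$. By Bonferroni's inequality, $a$ reaches $z$ with probability at least $\sigma(a)/(8rM)-r^2/(8M^2)$. The edges leaving $z$ are independent of this event. Multiplying by $I_z=8r\Phi M$ gives
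$$I_a\ge\Phi(\sigma(a)-r^3/M)\ge\Phi(\sigma(a)-\zeta).$$

The choice of $\zeta$ gives
$$\alpha\Phi(y_0+\zeta)<I_s,\qquad\alpha I_s\le\alpha^2\Phi(y_0+2\zeta)<\Phi(y_1-\zeta).$$
The reservoir, the active hubs and the dummies are $k-1$ vertices of influence at least $\Phi r>\alpha I_s$.

If $\sigma^*\le y_0$, all vertices other than these and $s$ have influence below $I_s/\alpha$. Then $I^k=I_s$, and the only weak answer consists of these $k-1$ vertices and $s$. If $\sigma^*\ge y_1$, some candidate also has influence above $\alpha I_s$. Then $I^k>\alpha I_s$, so $s$ is in no weak answer. ∎

**Proof of Theorem 1.** Use the given Boolean matrix, with $N=M=\nu$, $r=1$, $y_0=0$ and $y_1=1$. Then $n=O(\nu)$ and $m=O(\nu^2)$, so either cost is $O(\nu^{1-\gamma})$.

For a pair $(\mathbf u,\mathbf v)$, switch on exactly the columns in $\mathbf v$. Activate the rows in $\mathbf u$ one at a time, query each, and stop at the first answer that omits $s$. By Lemma 2, such an answer occurs exactly when $\mathbf u^\top\mu\mathbf v=1$. As long as the answers are valid, the stream is determined by the input, so the tracker's guarantee applies.

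Each pair takes $O(\nu)$ operations. It also produces $O(\nu)$ reported vertices, since every answer but the last has size $k$. With $p=2C$, the total time for $\nu^p$ pairs is $\tilde O(\nu^{2C}+\nu^{p+1}+\nu^{p+2-\gamma})$. This contradicts OMv. ∎

**Proof of Theorem 2.** Let $r=k-2$ and $p=C(r+1)$. We detect a $(p+2r)$-clique in a graph on $\nu$ vertices.

The rows are the vertices of the graph, and the columns are its $r$-element vertex sets. Put $\mu(h,a)=1$ if $h$ is adjacent to every vertex of $a$, and $\mu(h,a)=0$ otherwise. Take $y_0=r-1$ and $y_1=r$. Then $n=O(\nu^r)$ and $m=O(\nu^{r+1})$, so the assumed cost is $O(\nu^{r-\gamma})$.

For each $p$-clique $P$, list the family $\mathcal F$ of $r$-cliques in the common neighborhood of $P$, and switch on exactly those columns. For each member of $\mathcal F$, activate its $r$ vertices and query. We have $\sigma^*=r$ exactly when that member is completely adjacent to another member, and otherwise $\sigma^*\le r-1$. Thus some answer omits $s$ exactly when the graph has a $(p+2r)$-clique. Stop at the first such answer.

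Both $T$ and $\mathrm{out}$ are $O(\nu^{p+r})$. The total time is $\tilde O(\nu^{p+r}+\nu^{p+2r-\gamma})$, which contradicts the hypothesis.

Finally, $\epsilon\le1/(2k)$ gives $\alpha^2=(1-\epsilon)^{-2}\le k/(k-1)$, and $k(k-3)<(k-1)(k-2)$. ∎

**Proof of Theorem 3.** We may assume $\gamma<1$. Put
$$M=\lceil\nu^{1/(2C)}\rceil,\quad m=\lceil M^{1+\gamma}\rceil,\quad r=k(m)-2,\quad d=\lceil\sqrt r\log\nu\rceil.$$
Let $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ have size $\nu$, and let $\mathrm{OPT}$ be the largest inner product between them.

Split the coordinates into $r$ blocks of length at most $\lceil d/r\rceil$. Create a row for each block and each bit string $\beta$ on that block. Since $r\to\infty$, there are $N=\nu^{o(1)}$ rows. Split $\mathcal A$ into groups of $M$ vectors, padding with zero vectors. For one group, the columns are its vectors, all on. The entry for row $\beta$ and column $a$ is $1/d$ times their inner product on the block of $\beta$. A vector $b\in\mathcal B$ selects one row per block, and then $\sigma(a)=\langle a,b\rangle/d$.

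For each group and each $j\in\{1,\dots,d\}$, build the network with $y_1=j/d$ and $y_0=y_1/(2\alpha^2)$. Its size is $\tilde O(NM)\le m$. Query every $b\in\mathcal B$, with the time limit that the tracker guarantees when $\mathrm{out}=k\nu$. Since $m^C=O(\nu)$, this limit is $\tilde O(\nu M^{1-\gamma^2})$. Accept if an answer omits $s$ or the limit is exceeded.

By Lemma 2, a run accepts with probability at least $2/3$ if some inner product for the group is at least $j$. It rejects with probability at least $2/3$ if all are at most $j/(2\alpha^2)$. Take majorities over $O(\log\nu)$ runs, and return the largest $j$ accepted for some group, or $0$ if there is none.

With high probability the result lies in $[\mathrm{OPT},2\alpha^2\mathrm{OPT}]$. The total time is $\tilde O(\nu^2M^{-\gamma^2})=\nu^{2-\Omega(1)}$, which contradicts Chen's theorem. ∎

**Proof of Lemma 3.** Write $F(\cdot)$ for the set reachable by live edges. Let $F_0$ be the set reachable from $u$ by live paths avoiding $H$, and put $q_x=\Pr\{u\in R_H(x)\}$. Then $E|F_0|=\sum_{x\notin H}q_x$.

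For an edge $e=(x,h)$ with $x\notin H$ and $h\in H$, let $\mathcal E_e$ be the event that $e$ is live and $u\in R_H(x)$. Its probability is $p_{xh}q_x$. For each $e$ we condition on $e$ being live and on $R_H(x)=Q$, where $u\in Q$. Put $A=Q\setminus H$ and $f(A)=\sum_{a\in A}I_a$. The conditioning concerns only edges entering $A\cup\{h\}$.

*Upper bound.* Take a live path from $u$ to a vertex $v\notin F_0$, and let $e=(x,h)$ be its first edge entering $H$. Then $\mathcal E_e$ holds and $v\in F(h)$. Hence $|F(u)|\le|F_0|+\sum_e\mathbf 1_{\mathcal E_e}|F(h)|$. Now $F(h)\subseteq F(A\cup\{h\})$, and the latter set does not depend on edges entering $A\cup\{h\}$. So the conditional expectation of $|F(h)|$ is at most $I_h+f(A)$.

*Lower bound.* When $\mathcal E_e$ holds, let $Z_e$ be the set of $v\in F(u)$ such that every live path from $u$ to $v$ uses $e$. Otherwise let $Z_e$ be empty. These sets are disjoint from $F_0$.

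They are also pairwise disjoint. Suppose $v\in Z_e\cap Z_{e'}$, where $e=(x,h)$ and $e'=(x',h')$ are different. A simple live path from $u$ to $v$ uses both edges, so $h\ne h'$. Say $h$ comes later. Replace the part of the path up to $h$ by a path from $u$ to $x$ avoiding $H$, followed by $e$. The new path avoids $e'$, a contradiction. Hence $|F(u)|\ge|F_0|+\sum_e|Z_e|$.

Under the conditioning, let $Y$ be the set of vertices that are reachable from $h$ by a path avoiding $A$, but are not reachable from $A$ once $e$ is removed. Since $u\in A$, we have $Y\subseteq Z_e$. The set $Y$ does not depend on edges entering $A$, and it can only shrink when $X_h\setminus\{x\}$ grows.

Given that $e$ is live, $X_h\setminus\{x\}$ is empty under LT and has its unconditional law under IC. In both cases it can be coupled to be a subset of an unconditional copy of $X_h$. So the conditional expectation of $|Y|$ is at least the unconditional expectation of $|F(h)\setminus F(A)|$, which is at least $I_h-f(A)$.

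*Combining the bounds.* Averaging over $Q$ gives
$$|I_u-J_u|\le\sum_{x\notin H,\,h\in H}p_{xh}\,E\big[\mathbf 1\{u\in R_H(x)\}\,f(R_H(x)\setminus H)\big].$$
We have $f\le\ell\lambda$ when $|R_H(x)|\le\ell$, and $f\le n^2$ always. By locality, the right side is at most
$$\sum_{x,h}p_{xh}q_x\ell\lambda+kn^32^{-B}\le\tfrac\eta4J_u+\tfrac\eta4.$$
Since $J_u\ge q_u=1$, we get $|I_u-J_u|\le\eta J_u/2$, which implies the claim. ∎

**Proof of Lemma 4.** Fix a state. Each number $\omega_x$ or $\omega_{xh}$ affects the selection of at most one poll, so each count is a sum of independent indicators. By (1), inequality (2) fails with probability at most $2e^{-\eta^2B/768}$. A set exceeds size $\ell$ with probability at most $2^{-B}$. The numbers of admissible states, counts and possible polls are $m^{O(1)}$, with an exponent depending only on $k$ and $c_0$. A union bound completes the proof when $c_1$ is large. ∎

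**Proof of Lemma 5.** Put $\delta=3k\eta=\epsilon/6$. We show that the following holds at the start of each round, where $i=|\mathcal K|<k$:
$$\hat I_v\in I_ve^{\pm3i\eta}\ \text{ for }v\in\mathcal K,\qquad I_u\le\theta\ \text{ for }u\notin\mathcal K.\tag{3}$$
It holds initially. It also forces $\theta\ge1$, which bounds the number of rounds and, with the range of the weights, makes the state admissible.

*One round.* The index $j$ exists because there are $k$ intervals and fewer than $k$ estimates. The estimates are correct within a factor $2$. So vertices outside $H$ have influence at most $\lambda=2\theta\Gamma^j$, and vertices in $H$ have influence at least $\theta\Gamma^{j+1}/2=4\ell\lambda/\eta$. By Lemma 3, for $u\notin H$,
$$E[\mathcal D(u)]=\sum_{x\notin H}\Big(\rho+\sum_{h\in H}\kappa_hw_{xh}\Big)\Pr\{u\in R_H(x)\}\in\rho I_ue^{\pm(3i+2)\eta}.$$
This is at most $2\rho\lambda\le\Lambda/2$, so the state is light by (2).

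If $I_u\ge\theta/8$, then $E[\mathcal D(u)]\ge B/16$. The same follows from (2) if $\mathcal D(u)/\rho\ge\theta/8$. Applying (2) once more,
$$\max\{I_u,\mathcal D(u)/\rho\}\ge\theta/8\quad\Longrightarrow\quad\mathcal D(u)/\rho\in I_ue^{\pm3(i+1)\eta}.\tag{4}$$
Thus the new estimates satisfy (3). If the round does not return, every remaining vertex has influence at most $e^\delta\theta/3\le\theta/2$. This proves (3) for the next round.

*The answer.* Let $v_1,\dots,v_k$ be the vertices added, in order. By (4) and the choice of $v_t$, every $u\notin\{v_1,\dots,v_{t-1}\}$ has $I_u\le e^\delta\hat I_{v_t}$. One such $u$ has influence at least $I^k$, and $v_k$ is also such a vertex. Hence
$$\max\{I^k,I_{v_k}\}\le e^\delta\hat I_{v_t}\le e^{2\delta}I_{v_t}\qquad(1\le t\le k).$$
So every member of $\mathcal K$ has influence at least $e^{-2\delta}I^k$. Since $I^k\ge\min_tI_{v_t}$, we also get
$$e^{-3\delta}\hat I_{v_k}\le I^k\le e^\delta\hat I_{v_k}.$$

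The reporting threshold is $e^{-4\delta}\hat I_{v_k}\ge\theta/8$, so (4) applies in both of the following cases. A vertex $u\notin\mathcal K$ with $I_u\ge I^k$ has $\mathcal D(u)/\rho\ge e^{-4\delta}\hat I_{v_k}$ and is reported. A reported vertex $u\notin\mathcal K$ has
$$I_u\ge e^{-5\delta}\hat I_{v_k}\ge e^{-6\delta}I^k\ge(1-\epsilon)I^k.\qquad∎$$

**Proof of Lemma 6.** Keep the in-edges of each vertex $h$ in a balanced tree ordered by $w_{xh}/\omega_{xh}$. Store subtree sums of the weights under LT, and subtree products of $1-w_{xh}$ under IC. An update costs $O(\log m)$. The tree lets us draw $X_h$ in time $O((1+|X_h|)\log m)$, and list the edge polls of $h$ in time $\hat O(1+\mathcal N(h))$. Inserting, deleting or recomputing one poll therefore costs $\hat O(1)$.

Let $U$ consist of the symmetric difference of $H$ and $H'$, together with all endpoints of updated edges that are not in $H\cap H'$. A change of self-weight counts as an update of a loop. Then $|U|\le2b+2k$. In a light state at most $\Lambda$ polls start at any vertex, since a poll's set contains its start.

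Delete the polls that start in $U$ and the edge polls of $H\setminus H_0$. Call the rest *survivors*. A survivor starts outside $H\cup H'$, and if it is an edge poll, its weight and multiplier are unchanged. By symmetry, the survivors are exactly the polls of $\pi'$ that neither start in $U$ nor are edge polls of $H'\setminus H_0$. The deletions, and the insertion of the missing polls of $\pi'$, fit within the stated time.

It remains to repair the survivors. At most $\Lambda|U\setminus H|$ of them have a set in $\pi$ that meets $U\setminus H$, because $\pi$ is light. Consider any other survivor. Every vertex that it expands in $\pi$ lies outside $H'$ and has the same live in-neighbors in $\pi'$. So its set in $\pi'$ contains its set in $\pi$. There are two cases.

* Its set in $\pi$ misses $U$. Then the search stopped only at vertices of $H\cap H'$, and the two sets are equal.
* Its set in $\pi$ meets $U\cap H=H\setminus H'$. Then so does its set in $\pi'$. Since $\pi'$ is light, there are at most $\Lambda|U\cap H|$ such survivors.

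Hence at most $\Lambda|U|$ survivors meet $U$, and only these need to be recomputed. The inverted index finds them. This proves part 1.

For part 2, a root poll containing $h\in H\setminus H'$ either starts in $U$ or is a survivor that meets $U$. So $\mathcal D^0_\pi(h)\le2\Lambda|U|$. The counting did not use the order of the two times. ∎

**Proof of Lemma 7.** We first show that in a state used by the algorithm, with $H\ne\emptyset$,
$$\mathcal N(z)=\hat O(1+\mathcal D^0(z)).\tag{5}$$
Locality gives $\sum_xp_{xz}\le E|R(z)|\le2L$, so $E[\mathcal N(z)]\le4L\rho I_z$. If $z$ reaches $x\notin H$, the last vertex of $H$ on the path belongs to $R_H(x)$. Using $\rho\le B$, inequality (2) and the choice of $z$,
$$\rho I_z\le\rho|H|+\sum_{h\in H}E[\mathcal D^0(h)]\le kB+k\big(2\mathcal D^0(z)+B\big).$$
Another application of (2) gives (5).

Now let $\pi,\pi'$ have the same key, with reservoirs $z,z'$. By Lemma 6 and symmetry, it suffices to show $\mathcal N_\pi(h)=\hat O(\Delta+b)$ for each $h\in H\setminus H_0$. Since $\pi$ is light, $\mathcal N_\pi(h)$ is at most $\Lambda$ times the in-degree of $h$.

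* Suppose $h\ne z$. If $h$ were big, the key would list it with its multiplier, and it would lie in $H_0$. So $\mathcal N_\pi(h)\le\Lambda\Delta$.
* Suppose $h=z\in H'$. Then $z\ne z'$, since otherwise the key would give $z\in H_0$. The key does not list $z$, so $z$ is not big in $\pi'$. Its in-degree in $\pi$ is therefore at most $\Delta+b$.
* Suppose $h=z\notin H'$. Then (5) and Lemma 6(2) give $\mathcal N_\pi(z)=\hat O(1+b)$. ∎

**Proof of Theorem 4.** Assume the event of Lemma 4. Lemma 5 gives correctness.

Consider a block of $m$ operations. At most $2m$ different edges exist during it, so at most $2m/\Delta$ vertices are ever big. Each of $\theta$ and the multipliers takes $O(\log m)$ values. For $k\ge2$ the number of keys is therefore
$$\tilde O\big((m/\Delta)^{k-2}\big)=\tilde O(\Delta),$$
and for $k=1$ it is $O(\log m)$.

A light state has at most $\Lambda n$ polls, so each table is built in time $\hat O(n)$. Over the successive conversions of one table, the values of $b$ sum to at most $m$. Each query makes $O(\log n)$ conversions, and by Lemma 7 each costs $\hat O(\Delta+b)$. The keyed tables thus cost $\hat O(m\Delta)$ per block.

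The state of a root table is light, because its polls are a subset of those of the full state. By Lemma 6, root tables cost $\hat O(m)$ per block. Step 3 reads the search tree in decreasing order, at a cost of $O(\log m)$ per vertex read. Summing over blocks gives the time bound, and Lemma 1 gives the statement for damped networks. ∎

**Proof of Corollary 1.** Run Algorithm 1 for the top vertex. In its last round $H=\emptyset$ and $I^1\ge\theta/4$. For a $k$-set $S$, the number of sampled sets meeting $S$ has mean $\rho I(S)$, where $I(S)$ is the joint influence. Add these polynomially many counts to the union bound in Lemma 4, increasing $c_1$ as needed. The optimum $\mathrm{OPT}$ is at least $\theta/4$, so (2) estimates every $I(S)$ within $\eta\,\mathrm{OPT}/4$.

Greedy maximum coverage on the table therefore returns a set of influence at least $(1-1/e-\eta/2)\mathrm{OPT}$. Because the table is light, the greedy steps touch at most $k\Lambda$ sets. They can be performed and undone in $\hat O(1)$ time. ∎
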